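# Optimal synaptic weights for the information conveyed by a neural network with sparse output

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedforward network of threshold-linear neurons, with independent, identically distributed weights of fixed variance, is studied as the fraction $f$ of active output cells tends to zero. The inputs are independent and take finitely many values, and the Gaussian noise has fixed positive variance. The information per input cell reduces to that of a scalar channel, which ceases to be Gaussian when the connectivity is of order $\ln(1/f)$. For on/off inputs the information is maximised by giving all synapses the same weight. Close to lossless transmission, this weight is excitatory if the signal to noise ratio is below 3 and inhibitory if it is above 3. Dense Gaussian weights achieve the fastest decay of the lost information only when the ratio equals 3.

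## I. Introduction

The information transmitted through a layer of randomly connected neurons can be calculated with the methods of statistical mechanics [1,2]. Schultz and Treves [3] gave the replica symmetric solution for a diluted network of threshold-linear units, and followed its dependence on the noise, the threshold and the sparseness of both layers. Formulae of this type have since been proved for dense weights, at a fixed threshold and a fixed ratio of layer sizes [4]. In these results the variance of the weights matters, but the shape of their distribution does not. A cell that fires rarely, however, samples the tail of its input distribution. We therefore ask which distribution of weights conveys the most information when the output is very sparse.

Few synapses per cell have been found to favour lossless sparse encoding in binary models of the cerebellar input layer [5], and to maximise the dimension of the representation [6]. Distributions of sensitivities have been optimised for olfactory receptor arrays [7], and linear channels of finite connectivity have been treated by the replica method [8]. Here the optimisation is carried out exactly, over all weight distributions, in the limit of sparse output. Replicas are not needed.

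The model is that of [3]. The rates $\eta_i$ of the $N$ input cells are independent. Their distribution $P$ has finite support $\mathcal X\subset[0,1]$, containing 1 and at least one other point. The $M=rN$ output cells have rates

$$\xi_j=\Big[\xi_0+\sum_i w_{ij}\eta_i+\epsilon_j\Big]^+ , \tag{1}$$

where the $\epsilon_j$ are independent centred Gaussians of fixed variance $\sigma^2>0$. The weights are independent and identically distributed. Their distribution may depend on $N$ in any way, subject to $N\,\mathrm{Var}(w)\to1$. This includes the weights $c_{ij}J_{ij}$ of [3], with $C$ connections per cell and $\sigma_J^2C=1$. The threshold may depend on $N$ and on the histogram $\tau$ of the input rates. The mean weight can then be absorbed into $\xi_0$, and we take it to be zero.

Let $f_\tau$ be the probability, given $\tau$, that an output cell is active ($\xi_j>0$). The limit considered throughout is $N\to\infty$ with

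$$f\to0,\qquad L\equiv\ln\frac1f=o(N),\qquad rfL\to R\in(0,\infty),\qquad \frac{f_\tau}{f}\to1\ \text{ in probability}. \tag{2}$$

The last condition holds exactly if the threshold is regulated to keep the firing probability at $f$. It also holds for a constant threshold if $N\to\infty$ is taken first, at fixed $C$, $r$ and distribution of $J$, since the numbers of afferents at each rate then become Poisson. The parameter $R$ is, to leading order, the entropy of the set of active output cells, per input cell. The quantity of interest is $\langle i\rangle=I(\eta;\xi\,|\,W)/N$, in nats, where $W$ is the weight matrix.

Section II reduces the network to a scalar channel, for any weights. Section III identifies the channel when the weights have light tails, and Section IV finds the best one.

## II. Calculation of mutual information

The idea is that the synapses of an active cell are nearly independent samples from distributions tilted by the presynaptic rates. This is a form of the Gibbs conditioning principle [9].

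The histogram has entropy $O(\ln N)$, so it may be revealed. We call a sequence of histograms *typical* if $\tau/N\to P$ and $f_\tau/f\to1$. We condition on such a sequence and write $f$ for $f_\tau$. Since the entropy per cell is bounded, limits and bounds valid along every typical sequence also hold for $\langle i\rangle$. Put

$$\delta=L/N,\qquad v_{ij}=\sqrt L\,w_{ij},\qquad b=\sqrt{\ln\min(L,N/L)} .$$

Then $b\to\infty$, while $e^{Ab}=o(L)$ and $\delta e^{Ab}\to0$ for every constant $A$. A synapse is *strong* if $|v|>b$ and *weak* otherwise. Let $\mu$ be the law of $v$ and $\mu'$ its law given that it is weak. Write $\mathbb E'$ for the average over $\mu'$, and $\varphi(t)=\ln\mathbb E'e^{tv}$. As $v$ has mean zero and variance $\delta(1+o(1))$, for large $N$

$$\mu(|v|>b)\le 2\delta/b^2,\qquad |\mathbb E'v|\le2\delta/b,\qquad \mathbb E'v^2\le\delta(1+o(1)). \tag{3}$$

Let $\sum'$ run over the weak synapses of cell $j$, and let $n_j$ be the number of its strong ones. Define

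$$Z_j={\sum_i}' v_{ij}\eta_i,\qquad y_j=Z_j+\sqrt L\,\epsilon_j,\qquad \Lambda_j(t)={\sum_i}'\varphi(t\eta_i)+\tfrac12\sigma^2Lt^2 .$$

Given $\eta$ and the strong synapses, $\Lambda_j$ is the cumulant generating function of $y_j$. Let $t_j$ solve $\Lambda_j'(t_j)=y_j$. Since $\Lambda_j''\ge\sigma^2L$,

$$\Gamma_j\equiv t_jy_j-\Lambda_j(t_j)\ge\tfrac12\sigma^2Lt_j^2 . \tag{4}$$

An active cell is *regular* if $\Gamma_j\le2L$ and $n_j\le L$. Set $\theta_j=t_j$ for regular cells and $\theta_j=0$ for all others. The $\theta_j$ are independent and identically distributed, with $|\theta_j|\le2/\sigma$. It is shown in the Appendix that, conditionally on cell $j$ being active, it is regular with probability tending to 1, and

$$\mathbb E\,n_j=o(L),\qquad \mathbb E\,\Gamma_j\le L+2,\qquad \mathbb E\,e^{2b|t_j|}=o(L),\qquad \mathbb E[\Gamma_j;\text{not regular}]=o(L). \tag{5}$$

Now condition on $\eta$, on the strong synapses of cell $j$, and on $y_j$. Its weak synapses then have a law $Q_j$ whose density relative to $\prod\mu'$ is proportional to $\exp[-(y_j-Z_j)^2/2\sigma^2L]$. Let $T_j$ be the product law with density proportional to $e^{t_jZ_j}$. We have $y_j=\mathbb E_{T_j}Z_j+\sigma^2Lt_j$, so completing the square gives

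$$\frac{dQ_j}{dT_j}=\frac{e^{-\Delta}}{\mathbb E_{T_j}e^{-\Delta}},\qquad \Delta=\frac{(Z_j-\mathbb E_{T_j}Z_j)^2}{2\sigma^2L}.$$

By Jensen's inequality this ratio is at most $\exp\mathbb E_{T_j}\Delta$. By (3), $\mathbb E_{T_j}\Delta\le e^{2b|t_j|}/\sigma^2$. Completing the square also gives $t_jZ_j-\Delta\le t_jy_j-\frac12\sigma^2Lt_j^2$. The relative entropies therefore satisfy

$$D(Q_j\|T_j)\le e^{2b|t_j|}/\sigma^2,\qquad D\big(Q_j\,\|\textstyle\prod\mu'\big)\le\Gamma_j+e^{2b|t_j|}/\sigma^2 . \tag{6}$$

Let $B$ be the set of input cells that have a strong synapse onto some active cell. By (5), $\mathbb E|B|\le Mf\,o(L)=o(N)$. Let $\mathcal F$ consist of the outputs, the positions and values of the strong synapses onto active cells, and the rates of the cells in $B$. These data determine $y_j$ and $\Lambda_j$ for every active cell, and hence all the $\theta_j$. Revealing them in addition to $(W,\xi)$ lowers the entropy of $\eta$ by at most $\mathbb E|B|\ln|\mathcal X|=o(N)$.

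We compare the true law $\mathbb P$ with a law $\mathbb Q$ under which $\mathcal F$ has the same distribution and, given $\mathcal F$:

- the rates outside $B$ are independent with law $P$;
- given the rates, the unrevealed synapses are independent, with law $\mu$ onto silent cells and law $e^{\theta_j\eta_iv-\varphi(\theta_j\eta_i)}\mu'(dv)$ onto active cells.

There are three contributions to $D(\mathbb P\|\mathbb Q)$. First, by permutation symmetry, the rates outside $B$ are under $\mathbb P$ a uniform arrangement of their histogram $\tau'$. This contributes at most $N\,\mathbb E D(\tau'/(N-|B|)\,\|\,P)+O(\ln N)=o(N)$. Second, the synapses of a silent cell have density at most $1/(1-f)$ relative to $\prod\mu$, so the silent cells contribute at most $Mf=o(N)$ in all. Third, by (5) and (6), the active cells contribute $Mf\,o(L)=o(N)$. Hence

$$D(\mathbb P\|\mathbb Q)=o(N). \tag{7}$$

Under $\mathbb Q$, given $\mathcal F$, the pairs formed by an input rate and its outgoing weights are independent. It follows from (7) that $H(\eta|W,\mathcal F)$ differs by $o(N)$ under the two laws (see Appendix). For $i\notin B$, the posterior under $\mathbb Q$ that $\eta_i=x$ is proportional to

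$$P(x)\,e^{xX_i-\Phi(x)},\qquad X_i=\sum_j\theta_jv_{ij},\qquad \Phi(z)=\sum_j\varphi(\theta_jz). \tag{8}$$

The equivocation per input cell is thus the mean entropy of (8), up to $o(1)$.

To describe the limit, define the following functions, extended by continuity to $u=0$:

$$k(u)=ue^u-e^u+1,\qquad \psi_z(u)=\frac{e^{zu}-1-zu}{u^2},\qquad \kappa(u)=\frac{\langle k(\eta u)\rangle_\eta}{u^2}+\frac{\sigma^2}2 .$$

The *cost* of a positive measure $\rho$ on $\mathbb R$ is $K(\rho)=\int\kappa\,d\rho$. When it is finite, put $\Psi(z)=\int\psi_z\,d\rho$ for $0\le\mathrm{Re}\,z\le1$. The *channel* $\rho$ has input $\eta\sim P$ and output $X$, with

$$\mathbb E[e^{isX}|\eta=x]=e^{\Psi(x+is)-\Psi(x)} .$$

Its posterior is proportional to $P(x)e^{xX-\Psi(x)}$, and we write $\mathcal I(\rho)$ for its mutual information. This is a Lévy channel in the sense of Jiao, Venkat and Weissman [10]. For $\rho=\lambda\delta_0$ it is equivalent to observing $\sqrt\lambda\,\eta$ in unit Gaussian noise. For $\rho=mu^2\delta_u$ it is equivalent to observing a Poisson count of mean $me^{u\eta}$.

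We have $\kappa\ge\sigma^2/2$, and $\kappa$ grows like $e^u/u$ as $u\to+\infty$. So $\psi_z/\kappa$ is continuous and vanishes at $\pm\infty$. The set $\{K\le\text{const}\}$ is compact for vague convergence, and $\Psi(z)$ is continuous on it. The law of the posterior, and with it $\mathcal I$, is therefore continuous there too.

The measure belonging to the network is

$$\rho_N(du)=M\,\mathbb E\big[(\theta_1v)^2;\ \theta_1v\in du\big],\qquad v\sim\mu'\ \text{independent of }\theta_1 . \tag{9}$$

In $\mathbb E'e^{tzv}-1$ the linear term is $O(\delta/b)$. The remainder is $O(\delta e^{Ab})$ for some constant $A$, and its square is $o(\delta)$. Thus, uniformly for bounded real $t$ and bounded complex $z$,

$$\varphi(tz)=\mathbb E'[(tv)^2\psi_z(tv)]+o(\delta)=O(\delta e^{Ab}). \tag{10}$$

Cauchy's estimate allows (10) to be differentiated in $z$, giving $tz\varphi'(tz)-\varphi(tz)=\mathbb E'k(tzv)+o(\delta)$. A regular cell has weak synapses from a fraction $1-o(1)$ of the inputs at each rate. For such a cell, therefore,

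$$\Gamma_j\ge(1-o(1))\,N\,\mathbb E'[(\theta_jv)^2\kappa(\theta_jv)]-o(L).$$

Averaging, and using $\mathbb E[\Gamma_j|\text{active}]\le L+2$, we obtain $K(\rho_N)\le R+o(1)$.

Take a subsequence along which $\rho_N\to\rho$ vaguely. Since $Mf\delta\to R$, Eq. (10) shows that $\Phi(z)$ has mean $\int\psi_z\,d\rho_N+o(1)$ and variance $O(\delta e^{2Ab})$. Hence $\Phi(z)\to\Psi(z)$ in probability. Given $\eta_i=x$ and the tilts, the characteristic function of $X_i$ is $e^{\Phi(x+is)-\Phi(x)}$. The posterior (8) therefore converges in law to that of the channel $\rho$. We have proved the following.

**Theorem 1.** *In the limit (2), take any weight distributions and any typical sequence of histograms. The measures (9) have vague limit points, all of cost at most $R$. Along a subsequence with $\rho_N\to\rho$, the information per input cell tends to $\mathcal I(\rho)$. In particular,*

$$\limsup\,\langle i\rangle\le\mathcal I^*(R)\equiv\max_{K(\rho)\le R}\mathcal I(\rho).$$

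## III. Solution for weights with light tails

Suppose that, for a probability measure $\pi$ and every constant $A$,

$$\pi_N(dv)\equiv\delta^{-1}v^2\mu(dv)\to\pi\ \text{ weakly},\qquad \sup_N\int e^{A|v|}\,\pi_N(dv)<\infty . \tag{11}$$

The total input $h_j=\sum_iv_{ij}\eta_i+\sqrt L\epsilon_j$ then satisfies

$$L^{-1}\ln\mathbb E\,e^{th_j}\to\Lambda(t)=t^2\!\int\langle\psi_\eta(tv)\rangle_\eta\,\pi(dv)+\tfrac12\sigma^2t^2 .$$

This function is smooth on $\mathbb R$, with $\Lambda'(0)=0$ and $\Lambda''\ge\sigma^2$. By the Gärtner–Ellis theorem [11], $h_j/L$ obeys a large deviation principle with speed $L$. The rate function is the Legendre transform of $\Lambda$, which is continuous and strictly increasing on $[0,\infty)$. Activity has probability $e^{-L}$. Hence, given activity, $h_j/L$ converges in probability to the positive point where the rate equals 1. This point is $\Lambda'(t_*)$, where $t_*$ is the unique positive solution of

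$$t_*\Lambda'(t_*)-\Lambda(t_*)=t_*^2\int\kappa(t_*v)\,\pi(dv)=1 . \tag{12}$$

The strong synapses are negligible. To see this, apply (A1) of the Appendix to $Y=A\sum_{\rm strong}|v_{ij}|$. By (11), $\ln\mathbb Ee^Y=o(L)$. As $A$ is arbitrary, $\sum_{\rm strong}|v_{ij}|$ has mean $o(L)$ given activity, and so $y_j/L\to\Lambda'(t_*)$.

By (10) and (11), $\Lambda_j/L\to\Lambda$ for regular cells, and by convexity the derivatives converge as well. Thus $\theta_j\to t_*$ in probability, given activity. Substitution in (9) yields the explicit solution.

**Theorem 2.** *Under (2) and (11), $\langle i\rangle\to\mathcal I(\rho)$, where $\rho$ is $Rt_*^2$ times the law of $t_*v$ under $\pi$, and $t_*$ is given by (12).*

Some limiting cases show the role of the connectivity. Let $w=cJ/\sqrt C$, where $c\in\{0,1\}$ has mean $C/N$. Let $J$ have a fixed law of zero mean and unit variance, with Gaussian or lighter tails.

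If $C/L\to\infty$, then $\pi=\delta_0$ and the channel is Gaussian, with

$$\lambda=\frac{2R}{\langle\eta^2\rangle_\eta+\sigma^2}. \tag{13}$$

We call this the *dense solution*. It has the form of the scalar term in the replica symmetric expression of [3], with $\tilde z_1=\lambda$, and is independent of the law of $J$. If $C/L$ has a finite positive limit, the channel is compound Poisson and involves the whole law of $J$. If $C/L\to0$, then $\rho_N([-U,U])=O(U^2C/L)$ for every $U$, so $\langle i\rangle\to0$ by Theorem 1.

Every finitely supported $\rho$ of cost $R$ is realised by some network. Take $t_*^2=\rho(\mathbb R)/R$, and let $\pi$ be the law of $u/t_*$ under $\rho/\rho(\mathbb R)$. Let $v$ be a centred sum of independent terms, one for each atom $v_l$ of $\pi$, of mass $\pi_l$. If $v_l\ne0$, the term equals $v_l$ with probability $\delta\pi_l/v_l^2$ and zero otherwise. If $v_l=0$, it equals $\pm\sqrt{\delta\pi_l}$ with equal probabilities. Then (11) and (12) hold.

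In particular, a single atom at $u\neq0$ is realised by identical synapses,

$$w_{ij}=\mathrm{sign}(u)\,\frac{c_{ij}}{\sqrt C},\qquad C=\frac{L}{u^2\kappa(u)}, \tag{14}$$

with the mean absorbed into the threshold. The synapses are excitatory for $u>0$ and inhibitory for $u<0$. An atom at $u=0$ is the dense solution, which is also obtained from identical synapses when $L\ll C\ll N$.

## IV. Optimal synaptic weights

We now maximise $\mathcal I$. For a distribution $p$ on $\mathcal X$, put

$$\gamma_p(u)=\frac{\langle u\eta\,e^{u\eta}\rangle_p-\langle e^{u\eta}\rangle_p\ln\langle e^{u\eta}\rangle_p}{u^2},\qquad \gamma_p(0)=\tfrac12\mathrm{Var}_p(\eta).$$

Let $g_\rho(u)=\mathbb E\,\gamma_p(u)$, the average being over the posterior $p$ of the channel $\rho$. This posterior has full support, so $g_\rho>0$. Also $\gamma_p(u)\le\max(1,e^u)\ln|\mathcal X|/u^2$, so $\gamma_p/\kappa$ vanishes at $\pm\infty$, uniformly in $p$.

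With prior $p$, the information in the channel $\varepsilon\delta_u$ is concave in $\varepsilon$ and has slope $\gamma_p(u)$ at $\varepsilon=0$. These are standard facts about the Gaussian and Poisson channels (see [10]). By Dini's theorem the slope is approached uniformly in $p$. Moreover, the channel $\rho+\rho'$ is equivalent to conditionally independent uses of $\rho$ and $\rho'$, because the sum of their outputs is sufficient. Consequently

$$\mathcal I(\rho+\varepsilon\delta_u)-\mathcal I(\rho)=\varepsilon g_\rho(u)+o(\varepsilon),\qquad \mathcal I(\rho+\rho')-\mathcal I(\rho)\le\int g_\rho\,d\rho', \tag{15}$$

the first relation uniformly in $\rho$. The second follows from subadditivity when $\rho'$ has finite support, and in general by continuity.

Let $\rho$ be a maximiser, and write $g=g_\rho$ and $\beta=\max g/\kappa$. Compare $\rho$ with $(1-\varepsilon)\rho+\varepsilon R\,\delta_u/\kappa(u)$, whose cost is at most $R$. Apply both parts of (15) at the measure $(1-\varepsilon)\rho$ and let $\varepsilon\to0$. This gives $Rg(u)/\kappa(u)\le\int g\,d\rho$ for every $u$, and hence

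$$\beta R\le\int g\,d\rho\le\beta K(\rho)\le\beta R .$$

So $K(\rho)=R$, and $\rho$ is carried by the compact set on which $g=\beta\kappa$.

For $|\mathrm{Im}\,u|<1$, the real part of $\langle e^{u\eta}\rangle_p$ is at least $\cos(1)\min(1,e^{\mathrm{Re}\,u})$. Hence $g$ is analytic in this strip. Since $g-\beta\kappa$ is not identically zero, the support of $\rho$ is finite. This use of analyticity is due to Smith [12], in the theory of channel capacity. By Section III, the bound of Theorem 1 is attained.

More can be said for on/off inputs, $\mathcal X=\{0,1\}$ with $P(1)=a$. Let $p$ now denote the posterior probability that the cell is on, and let $\ell=e^u$. For any $\beta'>0$, the function $F=u^2(\beta'\kappa-g)$ satisfies

$$\ell^2\frac{d^2F}{d\ell^2}=\beta'\big[a\ell+\sigma^2(1-\ln\ell)\big]-\mathbb E\,\frac{p(1-p)\,\ell}{1-p+p\ell}. \tag{16}$$

The first term has a strictly positive second derivative in $\ell$, and the expectation is concave in $\ell$. So (16) has at most two zeros on $(0,\infty)$, and by Rolle's theorem $F$ has at most four, counted with multiplicity. The factor $u^2$ accounts for two of them.

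It follows that $g/\kappa$ takes each value at most twice, again with multiplicity. It is positive and vanishes at $\pm\infty$. It therefore has exactly one critical point, its maximum, and $\rho$ is a single atom.

**Theorem 3.** *In the limit (2), the largest value of $\limsup\langle i\rangle$ over all weight distributions is $\mathcal I^*(R)$. It is attained, and every maximising $\rho$ has finite support. For on/off inputs every maximiser is a single atom $R\,\delta_{u^*}/\kappa(u^*)$. The optimum is then attained by the identical synapses (14) with $u=u^*$, or by the dense solution if $u^*=0$.*

It remains to find the sign of $u^*$. Define the signal to noise ratio $S=a/\sigma^2$, which is $q_A/p_A$ in the notation of [3]. Expansion about $u=0$ gives

$$\gamma_p(u)=\tfrac12p(1-p)\big[1+\tfrac13(2-p)u+O(u^2)\big],\qquad \kappa(u)=\tfrac12(a+\sigma^2)+\tfrac13au+O(u^2).$$

Since $g/\kappa$ has only one critical point, $u^*$ has the sign of its slope at the origin:

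$$\mathrm{sign}\,u^*=\mathrm{sign}\Big(\frac2{1+S}-\bar p\Big),\qquad \bar p=\frac{\mathbb E\,p^2(1-p)}{\mathbb E\,p(1-p)} . \tag{17}$$

The averages are taken in the optimal channel. Three consequences are immediate.

- Since $\bar p<1$, the optimum is excitatory whenever $S\le1$.
- For $a=1/2$ the Gaussian channel has $\bar p=1/2$ by symmetry, so it can be optimal only if $S=3$.
- As $R\to0$ the posterior tends to the prior, and $\bar p\to a$.

For large $R$ we use Chernoff's method. Let $H(u)$ be the equivocation of the channel $R\,\delta_u/\kappa(u)$, and put

$$\nu=\frac{e^u-1}u,\qquad \chi(u)=\frac{k(\ln\nu)}{u^2\kappa(u)},\qquad \chi(0)=\frac1{4(a+\sigma^2)} .$$

The function $\chi$ is continuous and vanishes at $\pm\infty$. It is shown in the Appendix that, uniformly in $u$,

$$-\ln H(u)=R\chi(u)+O(\sqrt R). \tag{18}$$

Write $\omega(u)=2k(u)/u^2=2\int_0^1se^{su}ds$, which is increasing, with $\omega(0)=1$. Then

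$$\frac{\chi(u)}{\chi(0)}=\frac{8k(\ln\nu)}{u^2}\,\frac{1+S}{1+S\omega}=1+\frac{3-S}{6(1+S)}\,u+O(u^2). \tag{19}$$

The Appendix also gives, for $u\ne0$,

$$\frac{8k(\ln\nu)}{u^2}\le\nu<\frac{1+3\omega}4 . \tag{20}$$

Finally,

$$\frac{1+S\omega}{1+S}-\frac{1+3\omega}4=\frac{(\omega-1)(S-3)}{4(1+S)} .$$

Hence $\chi(u)<\chi(0)$ whenever $u\neq0$ and $u(S-3)\ge0$. For $S=3$ this makes the origin the unique maximiser of $\chi$. For $S\ne3$, Eq. (19) shows that $\max\chi>\chi(0)$. By (18), $\chi(u^*)\to\max\chi$ as $R\to\infty$, so $u^*$ eventually has the sign of $3-S$.

The gain $G(S)=\max\chi/\chi(0)$ depends on $S$ alone. Since $k(\ln\nu)\le k(u)$, we have $G\le4(1+S)/S$. At fixed $u$, the ratio (19) tends to $4k(\ln\nu)/k(u)$ as $S\to\infty$, and this tends to 4 as $u\to-\infty$. As $S\to0$ the ratio tends to $8k(\ln\nu)/u^2$, which is unbounded in $u$. We can now collect these results.

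**Theorem 4.** *For on/off inputs with $0<a<1$, the optimal synapses of Theorem 3 satisfy the following.*

*(a) If $S\le1$, they are excitatory for every $R$.*

*(b) If $a=1/2$ and $S\ne3$, the dense solution is strictly suboptimal for every $R$.*

*(c) At fixed $a$ and $S$, for all sufficiently small $R$, they are excitatory if $S<2/a-1$ and inhibitory if $S>2/a-1$.*

*(d) At fixed $a$ and $S$, for all sufficiently large $R$, they are excitatory if $S<3$ and inhibitory if $S>3$. If $S=3$, then $u^*\to0$ as $R\to\infty$.*

*(e) As $R\to\infty$, the least possible equivocation per input cell is*

$$H(\eta_1)-\mathcal I^*(R)=\exp\Big[-\frac{G(S)\,R}{4(a+\sigma^2)}+O(\sqrt R)\Big].$$

*The dense solution obeys the same formula with $G$ replaced by 1. Here $G(3)=1$ and $G(S)>1$ otherwise, with $G\to4$ as $S\to\infty$ and $G\to\infty$ as $S\to0$.*

## V. Conclusions

When the output of a threshold-linear network is very sparse, the information it conveys separates into contributions from single input cells. For light-tailed weights, the variance alone determines these contributions provided the connectivity is large compared with $\ln(1/f)$.

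For on/off inputs the best network is generally not in that regime. Unless $u^*=0$, it has identical synapses, with a number per cell proportional to $\ln(1/f)$. Close to lossless transmission it is excitatory in noisy conditions and inhibitory in quiet ones, with the change at $S=3$ for every input sparseness. To reach the same small loss, a dense network needs asymptotically $G(S)$ times as many active cells.

These statements have limits. They are asymptotic in $\ln(1/f)$, which is only a few units in real tissue, and no rate of convergence has been established. The optimisation is over independent, identically distributed weights, so it does not cover structured or learned connections. At intermediate $R$ and $S>1$, the sign of the optimal weight is determined only implicitly, by (17).

## Appendix

**Estimates for an active cell.** For any random variable $Y$, Jensen's inequality gives

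$$\mathbb E[Y|\text{active}]\le\ln\mathbb E[e^Y|\text{active}]\le L+\ln\mathbb E\,e^Y . \tag{A1}$$

Take $Y=n_j\ln b^2$. By (3), $\ln\mathbb Ee^Y\le2L$. Hence $\mathbb E[n_j|\text{active}]\le3L/\ln b^2=o(L)$.

The quantity $\Gamma_j$ is the Legendre transform of $\Lambda_j$ evaluated at $y_j$. Chernoff's bound, applied to both tails, gives $\mathbb P(\Gamma_j\ge x)\le2e^{-x}$. Thus $Y_j=(\Gamma_j-L)^+$ satisfies $\mathbb P(Y_j\ge x|\text{active})\le2e^{-x}$ for $x>0$.

Given activity, it follows that $\mathbb EY_j\le2$ and $\mathbb Ee^{Y_j/2}\le3$. The probability of not being regular is at most $2e^{-L}+\mathbb En_j/L=o(1)$. Therefore $\mathbb E[\Gamma_j;\text{not regular}]\le o(1)L+2$. By (4), $|t_j|\le(\sqrt2/\sigma)(1+Y_j/L)$, so for large $N$ we have $\mathbb Ee^{2b|t_j|}\le3e^{2\sqrt2\,b/\sigma}=o(L)$. This proves (5).

**Comparison of entropies.** Let $W_i$ be the weights leaving cell $i$. The posterior under $\mathbb Q$ is $\prod_i\mathbb Q(\eta_i|W_i,\mathcal F)$. The chain rule for relative entropy gives

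$$H_{\mathbb P}(\eta|W,\mathcal F)\ge-\sum_i\mathbb E_{\mathbb P}\ln\mathbb Q(\eta_i|W_i,\mathcal F)-D(\mathbb P\|\mathbb Q)\ge\sum_iH_{\mathbb P}(\eta_i|W_i,\mathcal F)-o(N).$$

The same sum bounds $H_{\mathbb P}(\eta|W,\mathcal F)$ from above, by subadditivity.

Since $\mathbb Q$ is a conditional product, the relative entropies between the two laws of $(\eta_i,W_i,\mathcal F)$ sum to at most $D(\mathbb P\|\mathbb Q)$. By Pinsker's inequality, their total variation distances tend to zero on average over $i$.

Conditional entropy is uniformly continuous in this distance, whatever the conditioning variable. Indeed, it is the infimum of $-\mathbb E\ln q(\eta_i|\cdot)$ over kernels $q$. Requiring $q\ge\varepsilon/|\mathcal X|$ makes the integrand bounded, and changes the infimum by at most $-\ln(1-\varepsilon)$. Hence $\sum_iH(\eta_i|W_i,\mathcal F)$ differs by $o(N)$ under the two laws. Under $\mathbb Q$ this sum equals $H(\eta|W,\mathcal F)$.

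**Proof of (18).** Let $u\ne0$. The outputs for the two inputs have Poisson laws $P_0$ and $P_1$, with means $m$ and $me^u$, where $m=R/(u^2\kappa)$. Choose $z\in(0,1)$ with $e^{zu}=\nu$. Then $\sum P_0^{1-z}P_1^z=e^{-R\chi}$.

Under the normalised law $P_0^{1-z}P_1^z$, the variable $V=\ln(P_1/P_0)$ has mean zero and variance $mu^2\nu=R\nu/\kappa$. This is $O(R)$ uniformly in $u$. We have $\min(P_0,P_1)\ge P_0^{1-z}P_1^ze^{-|V|}$. By Jensen's inequality, the least error probability $P_e$ in guessing the input therefore satisfies

$$\min(a,1-a)\,e^{-R\chi-\sqrt{R\nu/\kappa}}\le P_e\le e^{-R\chi}.$$

The binary entropy is at least $\min(p,1-p)$. Together with Fano's inequality this gives $P_e\le H\le P_e(1-\ln P_e)$, and (18) follows. The case $u=0$ follows by continuity.

**Proof of (20).** With $x=u/2$ we have $\nu=e^x\sinh x/x$ and $1/\nu=x\coth x-x$. Hence

$$\frac{k(\ln\nu)}{\nu}=\ln\nu-1+\frac1\nu=\ln\frac{\sinh x}x+x\coth x-1\le\frac{x^2}6+\frac{x^2}3=\frac{u^2}8 ,$$

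which is the first inequality. For the second, consider

$$u^2\Big(\frac{1+3\omega}4-\nu\Big)=\frac{u^2}4+\frac32k(u)-u(e^u-1).$$

This function and its first derivative vanish at the origin. Its second derivative is $k(u)/2$, which is positive for $u\ne0$.
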